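# B-SMART Revisited: A Convergence Proof by Comparing Minima

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the convergence theorem of Petra, Schnörr, Becker and Lenzen for the Bregman gradient scheme B-SMART. Under their inequality between two Bregman distances, interior iterates minimize a sequence of functions whose successive differences are tangents of the objective. Comparing consecutive minima yields descent and the $O(k^{-1})$ rate for the last iterate, with the original constant. The three-point identity behind the standard proofs is not needed. We also prove directly that the iteration is well defined for a Legendre kernel, provided that the step parameter is below one, or the kernel of the data term is strictly convex, or the proximal kernel is supercoercive. An example shows that this proviso cannot be omitted.

**Key words:** multiplicative algebraic reconstruction, Bregman distance, relative smoothness, convergence rates, be-the-leader argument

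## 1 Introduction

**Overview.** The scheme B-SMART [12] addresses the problem

$$\min_{x\in X} f(x),\qquad f(x):=B_\psi(Ax,b). \tag{1}$$

Each step minimizes a tangent of $f$ plus a multiple of a second Bregman distance $B_\varphi$. The main result [12, Thm. 2] assumes $B_\psi(Ax,Ay)\le cB_\varphi(x,y)$, a condition now called relative smoothness. It asserts that the scheme is well defined, decreases $f$ and converges at the rate $O(k^{-1})$.

This rate was also obtained in [3, 1, 9]. The shortest proofs known to us are those of Lu, Freund and Nesterov [9], Teboulle [15], and Zhou, Liang and Shen [16]. The first two combine the three-point identity of Chen and Teboulle [5], or its inequality form, with a descent lemma. The third rewrites the scheme as a proximal point method and then quotes the convergence estimate of [5], which rests on the same identity. All three keep track of the Bregman distance between a solution and the current iterate.

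**Contribution and Organization.** We show that this distance need not be tracked. Guided by SMART (section 2.1), we construct, in the setting of section 2.2, functions $R_k$ such that

1. the iterate $x^k$ minimizes $R_k$, and
2. $R_k-R_{k-1}$ is the tangent of $f$ at the *same* point $x^k$.

These two facts alone give

$$f(x^k)\le \min R_k-\min R_{k-1}\le f(x^{k-1}).$$

This chain contains the descent property, and summing it gives the rate (section 2.3). The argument applies to every sequence of interior iterates. To guarantee that such a sequence exists we assume that $\varphi$ is Legendre, together with one of three side conditions. These hypotheses are weaker than those used tacitly in [12].

Section 2.4 treats the multiplicative updates, and section 3 compares the proof with earlier ones. The Appendix contains a counterexample and the convergence of the iterates under the usual additional conditions. Neither is needed for the main proof.

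The ingredients have precedents. Sums of tangents anchored at $x^0$ underlie dual averaging and estimate sequences [11, 9, 6]. The relation of mirror descent to follow-the-leader methods is described in [10]. The left inequality above is the *be-the-leader* argument of Kalai and Vempala [8], and the two-sided comparison is familiar from penalty methods [7]. Subtracting $f$ from the kernel occurs in [12, Eq. (20)] and [1], and it is the main idea of [16]. Our contribution is to combine these ideas so that no error term arises. We have not found this proof in the literature.

**Notation.** For a function $\chi$ differentiable at $y$, we write

$$B_\chi(x,y)=\chi(x)-\chi(y)-\langle\nabla\chi(y),x-y\rangle$$

for the height of $\chi$ above its tangent at $y$. This expression is linear in $\chi$ and vanishes for affine $\chi$. Iterates carry superscripts, and logarithms act component-wise. $KL$ is the Bregman distance of $\langle x,\log x\rangle$. Our $\psi$ is called $\phi$ in [12].

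## 2 B-SMART

### 2.1 Motivation: Summing the SMART Iteration

For $f(x)=KL(Ax,b)$, SMART [4] performs the update $\log x^{k+1}=\log x^k-t\nabla f(x^k)$. Hence

$$\frac1t\big(\log x^k-\log x^0\big)+\sum_{j<k}\nabla f(x^j)=0. \tag{2}$$

So $x^k$ is a stationary point of $\frac1t KL(\cdot,x^0)$ plus all *earlier* tangents of $f$. It remains stationary if we also add the tangent at $x^k$ and subtract $f$. Relative smoothness ensures that it is still a minimizer after this subtraction. The resulting function is $R_k$.

### 2.2 The General Scheme

Let $X\subset\mathbb R^n$ and $Y\subset\mathbb R^m$ be convex. Let $\varphi:X\to\mathbb R$ and $\psi:Y\to\mathbb R$ be convex functions, differentiable on the interiors of their domains. Let $b\in\operatorname{int}Y$, $A(X)\subset Y$ and $A(\operatorname{int}X)\subset\operatorname{int}Y$. The last inclusion is implicit in the gradient formula of [12],

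$$\nabla f(x)=A^\top\big(\nabla\psi(Ax)-\nabla\psi(b)\big),\qquad x\in\operatorname{int}X.$$

The objective $f$ in (1) is convex and nonnegative.

**Assumption A** (from [12]):

(a) $X$ is closed and has interior points.

(b) For some $c>0$, $B_\psi(Ax,Ay)\le cB_\varphi(x,y)$ whenever $x\in X$ and $y\in\operatorname{int}X$.

(c) $f$ attains its minimum on $X$.

Fix $t\in(0,1]$ and put $L=c/t$. Denote the tangent of $f$ at $x^k$ by

$$\ell_k(x)=f(x^k)+\langle\nabla f(x^k),x-x^k\rangle,$$

so that $\ell_k\le f$ on $X$. The iteration is

$$x^{k+1}\in\operatorname{argmin}_{x\in X}q_k(x),\qquad q_k:=\ell_k+LB_\varphi(\cdot,x^k). \tag{3}$$

Since $f-\psi\circ A$ is affine, $B_f(x,y)=B_\psi(Ax,Ay)$. Assumption A(b) therefore shows that $L\varphi-f$ lies above its tangents:

$$B_{L\varphi-f}(x,y)\ \ge\ (L-c)B_\varphi(x,y)\ \ge\ 0,\qquad x\in X,\ y\in\operatorname{int}X. \tag{4}$$

The function $\varphi$ is *Legendre* if it is lower semicontinuous, is strictly convex on the interior of its domain, and has one-sided derivative $-\infty$ at each boundary point in the direction of each interior point. This is an equivalent form of the usual definition [13, Lem. 26.2]. It is *supercoercive* if $\varphi(x)/\|x\|\to\infty$ as $\|x\|\to\infty$ in $X$. For bounded $X$ this holds vacuously.

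### 2.3 Convergence and Its Rate

**Theorem 1.** *Let Assumption A hold, and let $x^0\in\operatorname{int}X$ and $0<t\le1$.*

*(a) Suppose that $\varphi$ is Legendre and that at least one of the following holds: $t<1$; $\psi$ is strictly convex on $\operatorname{int}Y$; $\varphi$ is supercoercive. Then each step of (3) has a unique solution, and this solution lies in $\operatorname{int}X$.*

*With or without the hypotheses of (a), every sequence in $\operatorname{int}X$ generated by (3) has the following properties.*

*(b) For each minimizer $x^*$ of $f$ and each $\kappa\ge1$,*

$$\min_{0\le k\le\kappa}f(x^k)-f(x^*)=f(x^\kappa)-f(x^*)\le\frac{cB_\varphi(x^*,x^0)}{t\kappa}. \tag{5}$$

*(c) The values $f(x^k)$ are nonincreasing and converge to $\min_Xf$.*

*Proof.* (a) If a convex function $\chi$ is differentiable and strictly convex near $y$, then $B_\chi(\cdot,y)$ has bounded sublevel sets. Indeed, it has a minimum $\delta>0$ on a small sphere of radius $r$ about $y$, and by convexity it is at least $\delta\|x-y\|/r$ outside that sphere.

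Let $x^k\in\operatorname{int}X$. The set $S=\{x\in X: q_k(x)\le f(x^k)\}$ is closed and contains $x^k$. Since $q_k=f+B_{L\varphi-f}(\cdot,x^k)$, inequality (4) gives

$$B_\psi(Ax,b)+(L-c)B_\varphi(x,x^k)\le f(x^k),\qquad x\in S. \tag{6}$$

Both summands are nonnegative, and each of the three conditions makes $S$ bounded:

- If $t<1$, then $L>c$, so (6) bounds $B_\varphi(\cdot,x^k)$ on $S$.
- If $\psi$ is strictly convex, then (6) bounds $Ax$ on $S$. This bounds $\ell_k(x)$, an affine function of $Ax$, and hence bounds $LB_\varphi(\cdot,x^k)=q_k-\ell_k$ from above.
- If $\varphi$ is supercoercive, then so is $q_k$.

Thus $q_k$ attains its minimum. No boundary point is a minimizer, because $q_k$ has slope $-\infty$ there in the direction of $x^k$. Strict convexity in the interior gives uniqueness.

(b) and (c). Define

$$R_k:=LB_\varphi(\cdot,x^0)-f+\ell_0+\dots+\ell_k. \tag{7}$$

Each $x^{j+1}$ is an interior minimizer of $q_j$, so

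$$\nabla R_k(x^k)=L\nabla\varphi(x^k)-L\nabla\varphi(x^0)+\sum_{j<k}\nabla f(x^j)=\sum_{j<k}\nabla q_j(x^{j+1})=0. \tag{8}$$

The function $R_k$ is $L\varphi-f$ plus an affine function, so by (4) it lies above its tangents. Hence $x^k$ minimizes $R_k$ on $X$. Put $m_k=R_k(x^k)$, and note that $m_0=0$.

Evaluating $\ell_k=R_k-R_{k-1}$ at the two minimizers $x^k$ and $x^{k-1}$ gives

$$f(x^k)=\ell_k(x^k)\ \le\ m_k-m_{k-1}\ \le\ \ell_k(x^{k-1})\le f(x^{k-1}). \tag{9}$$

So the values are nonincreasing. Summing over $k=1,\dots,\kappa$ and using $\ell_j\le f$ in (7), we obtain

$$\kappa f(x^\kappa)\le m_\kappa\le R_\kappa(x^*)\le LB_\varphi(x^*,x^0)+\kappa f(x^*). \tag{10}$$

This proves (5), and therefore $f(x^k)\to f(x^*)$. □

*Remark 1 (hypotheses of (a)).* The statement of [12, Thm. 2] lists only Assumption A. Its proof, through [12, Rem. 2], takes $\varphi$ to be Legendre and uses that $\varphi$ plus *any* linear function attains its minimum on $X$. The latter property forces supercoercivity: the linear functions $\pm Mx_i$ give $\varphi(x)\ge M\|x\|_\infty-C_M$ for every $M>0$. Theorem 1(a) thus includes every case in which that argument is valid. Assumption A alone does not imply (a), even for Legendre $\varphi$; see Example 1 in the Appendix.

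*Remark 2 (active constraints).* Projected least squares and the simplex, both mentioned in [12], call for a wider setting. Let $\varphi$ be convex on a convex set $D\supset X$ and differentiable on $\operatorname{int}D$. Let the iterates range over $U=X\cap\operatorname{int}D$, where the closed set $X$ may now have empty interior. Assume that $A(U)\subset\operatorname{int}Y$ and that A(b) holds for $y\in U$.

If $\varphi$ is Legendre on $D$, the proof of (a) is unchanged and keeps the iterates in $U$. For (b) and (c), put $g^j=\nabla q_{j-1}(x^j)$ for $j\ge1$, and in (7) replace $\ell_j$ by $\ell_j-\langle g^j,\cdot-x^j\rangle$. Optimality of $x^j$ gives $\langle g^j,x-x^j\rangle\ge0$ on $X$. So the new affine function still lies below $f$ on $X$ and touches it at $x^j$. The added terms cancel the last sum in (8). Hence $\nabla R_k(x^k)=0$ again, and (9) and (10) follow as before.

### 2.4 Application: SMART and Bounded SMART

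Let $A\ge0$ have unit column sums and no zero row. Let $b>0$ and $\psi(y)=\langle y,\log y\rangle$ on $Y=\mathbb R^m_+$, so that $f(x)=KL(Ax,b)$. The two multiplicative schemes of [12] are the instances of (3) with kernels

$$\varphi_1(x)=\langle x,\log x\rangle,\qquad X=\mathbb R^n_+,$$

$$\varphi_2(x)=\varphi_1(x-l)+\varphi_1(u-x),\qquad X=[l,u],\quad 0\le l<u.$$

**Proposition 1.** *In this setting, with $c=1$, $0<t\le1$ and $x^0\in\operatorname{int}X$, all conclusions of Theorem 1 hold for both kernels.*

*Proof.* Both kernels are Legendre, and $\psi$ is strictly convex. The objective is continuous, and its sublevel sets are bounded because $\|Ax\|_1=\|x\|_1$ for $x\ge0$. This gives A(c).

The scalar $KL$ distance is jointly convex and positively homogeneous, so

$$KL\big((Ax)_i,(Ay)_i\big)\le\sum_jA_{ij}KL(x_j,y_j).$$

Summing over $i$ gives A(b) for $\varphi_1$. The difference $\varphi_2-\varphi_1$ is convex on $[l,u]$, since $\frac1{s-l_j}+\frac1{u_j-s}\ge\frac1s$ for $l_j<s<u_j$. Hence $B_{\varphi_1}\le B_{\varphi_2}$, and A(b) holds for $\varphi_2$ as well. □

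## 3 Comparison and Discussion

**The standard proof.** The proof in [12] uses the three-point identity three times. The streamlined argument of [9, 15] needs it once and runs as follows.

1. Establish the three-point identity, and combine it with the optimality of $x^{k+1}$ to get $q_k(x)\ge q_k(x^{k+1})+LB_\varphi(x,x^{k+1})$.
2. Insert the descent estimate $f(x^{k+1})\le q_k(x^{k+1})$ and $\ell_k\le f$ to get $f(x^{k+1})-f(x)\le LB_\varphi(x,x^k)-LB_\varphi(x,x^{k+1})$.
3. Put $x=x^k$ and discard a distance to get monotonicity.
4. Put $x=x^*$, sum, and discard the last distance.

Steps 1 and 2 quantify *by how much* a minimizer beats a competitor. Our proof needs only that the minimizer is no worse. It uses relative smoothness once, to identify a stationary point as a minimizer. The only Bregman distance in (7)–(10) is the one in the final bound.

The reduction in [16] moves the work of steps 1–4 into a cited lemma. It yields the smaller numerator $B_{L\varphi-f}(x^*,x^0)$ in place of $LB_\varphi(x^*,x^0)$. This also follows from (10), because $R_\kappa\le R_0+\kappa f$ and $R_0=B_{L\varphi-f}(\cdot,x^0)$.

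**Dual averaging.** The proofs closest in form to ours use lower models such as

$$\Phi_k=LB_\varphi(\cdot,x^0)+\ell_0+\dots+\ell_{k-1};$$

see [9, Thm. 3.2], [6], and the recent envelope framework [14]. This function is also minimized at $x^k$. However, the plain comparison now gives only

$$\min\Phi_k-\min\Phi_{k-1}\ge\ell_{k-1}(x^k)=f(x^k)-B_f(x^k,x^{k-1}).$$

The deficit must be recovered from the growth of $\Phi_{k-1}$ around its minimizer, which brings back the three-point inequality and the descent estimate. Passing to $R_k=\Phi_k+\ell_k-f$ changes neither the minimizer nor the minimum. It changes the increment from $\ell_{k-1}$ to $\ell_k$, so no deficit arises.

**Extent of the simplification.** The standard proof is already short, and both proofs draw on the convexity of $f$ and of $L\varphi-f$. What we save is the three-point lemma and the one-step estimate built on it, at the price of the gradient computation (8). For well-definedness, a compactness argument replaces the projection theorem of [2] invoked in [12].

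## 4 Conclusion

Under Assumption A, descent and the $O(k^{-1})$ rate of interior B-SMART iterates both follow from (9): the increments of one sequence of minima interlace the objective values. As in [12, Thm. 2], the step parameter is constant. The proof uses this, since all the functions $R_k$ must share the nonlinear part $L\varphi-f$.

## Appendix

**A Legendre kernel for which the first step does not exist.**

*Example 1.* Let $X=Y=\mathbb R^2$, $A=I$ and $c=t=1$. The sets $C_\pm=\{x:\pm x_2\ge e^{x_1}\}$ are closed, convex and disjoint. Let $P_\pm$ be the Euclidean projections onto them. The functions $d_\pm(x)=\|x-P_\pm x\|^2$ are convex, with continuous gradients $2(x-P_\pm x)$. Choose

$$\psi=d_+,\qquad\varphi=d_++d_-,\qquad b\in C_+,\qquad x^0\in C_-.$$

Then $f=d_+$, and Assumption A holds because $\varphi-\psi$ is convex and $f(b)=0$. Moreover,

$$q_0=f+B_{d_-}(\cdot,x^0)=d_++d_-.$$

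This function is positive everywhere, while $q_0(s,0)\le2e^{2s}\to0$ as $s\to-\infty$. So $x^1$ does not exist.

Since $X$ has no boundary, $\varphi$ is Legendre once it is strictly convex. Suppose that $\varphi$ were affine on a segment $[x,y]$ with $x\ne y$. Then $d_+$ and $d_-$ would both be affine there. By symmetry we may assume $x\notin C_+$. The tangent of $d_+$ at $x$ also supports $d_+$ at $y$, so the two gradients agree:

$$v:=x-P_+x=y-P_+y\ne0.$$

Both $P_+x$ and $P_+y$ maximize $\langle v,\cdot\rangle$ over $C_+$, whose boundary contains no segment. Hence $P_+x=P_+y$ and $x=y$, a contradiction.

**Convergence of the iterates.** The convergence argument in the proof of [12, Thm. 2(c)] concerns function values, as does Theorem 1(c). Under the customary conditions on a Bregman function, the points converge too, by the argument of [5, 1].

**Proposition 2.** *Let Assumption A hold, let $0<t\le1$, and let $f$ be lower semicontinuous. Suppose that for each $x\in X$,*

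*(i) $B_\varphi(x,\cdot)$ has bounded sublevel sets, and*

*(ii) a sequence $y^j\in\operatorname{int}X$ converges to $x$ if and only if $B_\varphi(x,y^j)\to0$.*

*Then every sequence in $\operatorname{int}X$ generated by (3) converges to a minimizer of $f$.*

*Proof.* By (8), $R_k-m_k=B_{L\varphi-f}(\cdot,x^k)=LB_\varphi(\cdot,x^k)-f+\ell_k$. Subtract the same equation for $k-1$ and use (9). For every minimizer $x^*$ this gives

$$LB_\varphi(x^*,x^k)-LB_\varphi(x^*,x^{k-1})=\ell_{k-1}(x^*)-(m_k-m_{k-1})\le f(x^*)-f(x^k)\le0.$$

By (i), the iterates have a cluster point $\bar x\in X$. It is a minimizer, by Theorem 1(c) and lower semicontinuity. So $B_\varphi(\bar x,x^k)$ is nonincreasing, and by (ii) it tends to zero along a subsequence. It therefore tends to zero, and (ii) gives $x^k\to\bar x$. □

Both kernels of section 2.4 satisfy (i) and (ii). Indeed, for $a\ge0$ the scalar function $KL(a,\cdot)$ is convex on $[0,\infty)$, vanishes only at $a$, is continuous there, and tends to infinity at infinity.
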